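\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cbin}{\widehat{C}_{\mathrm{bin}}}
\newcommand{\Ctr}{\widehat{C}_{\mathrm{trans}}}
\newcommand{\refit}{\hat\psi^{(x,y)}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\title{Short proofs and corrected rates for parametric conformal prediction regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Eck and Crawford stated rates at which two conformal prediction regions, both built by refitting a maximum likelihood estimator, approach the minimal length region. We show that neither statement holds as printed, and we give short proofs of corrected versions. For the transformation region we prove the announced rate $\sqrt{\log(n)/n}$, with the announced probability bound, for any bounded number of modes. We add a margin condition and standard conditions on the model, including a compact parameter space. Examples show that the margin condition and compactness cannot be omitted. For the binned region the announced rate is unattainable. The correct rate with $d$ predictors is $\{\log(n)/n\}^{1/(d+2)}$, and no choice of bins improves it in general. Both upper bounds follow from two brief lemmas and the Dvoretzky--Kiefer--Wolfowitz inequality.
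\end{abstract}

\section{Introduction}

The conformal method of \citet{vovk} turns a measure of agreement between an observation and a sample into a prediction region with guaranteed coverage. \citet{lrw} showed that when this measure is a density estimate, the region also approaches the shortest region with that coverage. \citet{lw} carried the result over to nonparametric regression by binning the predictors.

\citet{ec}, abbreviated EC below, studied two parametric versions. Each appends a candidate point to the sample and refits the model by maximum likelihood. The \emph{binned} region ranks the fitted densities within a bin, and the \emph{transformation} region ranks the fitted probability integral transforms. Put $r_n=\sqrt{\log(n)/n}$. The main results of EC bound the symmetric difference from the minimal length region, uniformly in the predictor and with probability $1-O(n^{-\lambda})$ for every $\lambda>0$. Their Theorem 1 gives the rate $\{\log(n)/n\}^{1/\max(d,2)}$ for the binned region. Their Theorem 3 gives the rate $r_n$ for the transformation region.

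We do not prove these statements verbatim, because both have counterexamples. Theorem~\ref{thm:trans} below obtains the full conclusion of their Theorem 3 under repaired hypotheses, and Proposition~\ref{prop:counter} shows that a repair is needed. The conclusion of their Theorem 1 is incompatible with local validity (Theorem~\ref{thm:lower}), and Theorem~\ref{thm:bin} replaces it with the sharp rate.

The argument of EC expands the score, develops a subexponential concentration inequality, compares the refitted and original estimators, perturbs a constrained optimization problem, and approximates the quantile process by Brownian bridges. It also imports three lemmas from \citet{lw}, and for the transformation region it is written out only for one mode. We need none of these steps. The ranks alone confine all accepted candidates to a fixed compact interval. A candidate in that interval changes likelihood ratios by a bounded factor, so its refit is nearly as likely as the true parameter on the \emph{original} sample. One use of Markov's inequality places every such parameter within $O(r_n)$ of the truth. It then remains to compare level sets of two nearby densities.

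The ingredients have a history. Lemma~\ref{lem:lik} is a single scale form of the likelihood ratio bound of \citet{ws}, which descends from \citet{lecam}; see \citet{shek} for a recent use of Hellinger bounds in parameter recovery. Lemma~\ref{lem:level} and the sandwiching by level sets adapt arguments of \citet{lrw} and \citet{lw}. We prove both lemmas in full.

We know of no other proof of the rates for these two regions. \citet{cwz} and \citet{iss} prove consistency for related regions, and \citet{lgrtw} treat refitted residuals under stability assumptions. More recently, \citet{ohn} gave a minimax theory for conformal highest density sets, and \citet{conrad} obtained the same balance of bias and variance as in Theorem~\ref{thm:bin} for randomly localized calibration. These two papers take a bounded response and a score fitted on separate data, so the effect of the candidate on the fit does not arise. Our lower bound is a change of measure argument in the spirit of the impossibility results of \citet{lw} and \citet{bcrt}. Related minimax bounds appear in \citet{areces} and \citet{ohn}.

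\section{Background}

\subsection{The model and the minimal length region}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be iid with law $P$ on $\X\times\Y$, where $\X=[0,1]^d$ and $\Y\subseteq\R$ is an interval, possibly unbounded. The model consists of conditional densities $p_\theta(\cdot|x)$ on $\Y$ with distribution functions $F_\theta(\cdot|x)$, for $\theta\in\Theta\subseteq\R^r$. The true parameter is $\psi\in\Theta$. Fix $0<\alpha<1$. The minimal length region is
$$
C(x)=\{y:p_\psi(y|x)\ge t_x\},\qquad \Prob\{Y\in C(x)\mid X=x\}=1-\alpha .
$$
With $\nu$ denoting Lebesgue measure, the error of a region $\widehat C$ is
$$
\Delta(\widehat C)=\sup_{x\in\X}\nu\{\widehat C(x)\triangle C(x)\}.
$$
Probabilities involving suprema are outer probabilities where necessary.

Given a candidate $(X_{n+1},Y_{n+1})=(x,y)\in\X\times\Y$, the \emph{refit} $\refit$ is a maximizer over $\Theta$ of the likelihood of all $n+1$ points, chosen symmetrically in those points. We write $\hat p$ and $\widehat F$ for $p_\theta$ and $F_\theta$ at $\theta=\refit$. These functions, and everything built from them, depend on the candidate. We call $y$ \emph{accepted} if $y\in\widehat C(x)$. A subscript $[j]$ denotes the $j$th smallest entry of a list, and the value $0$ if $j\le0$.

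\subsection{Validity and two probability inequalities}

A region is \emph{valid on} $A\subseteq\X$ if $\Prob\{Y_{n+1}\in\widehat C(X_{n+1})\mid X_{n+1}\in A\}\ge1-\alpha$ whenever the $n+1$ points are iid from any law on $\X\times\Y$ that gives $A$ positive probability. Local validity is validity on each bin of a partition, and marginal validity is validity on $\X$.

We use two standard inequalities. The DKW inequality \citep{massart} says that the empirical distribution function of $N$ iid real variables is uniformly within $u$ of the true one, except with probability at most $2e^{-2Nu^2}$. Chernoff's bound says that a binomial variable with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$.

\section{Convergence of parametric conformal regions}

The first four assumptions are numbered as in EC.

\medskip\noindent{\bf Assumption 1}. The density of $X$ is bounded away from zero on $\X$.

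\medskip\noindent{\bf Assumption 2}. For all $\theta,\theta',x,x'$,
$\|p_\theta(\cdot|x)-p_{\theta'}(\cdot|x')\|_\infty\le L(|\theta-\theta'|+|x-x'|)$.

\medskip\noindent{\bf Assumption 3}. There are positive constants $\gamma,c_1,c_2,t_0,\eps_0$ such that, for all $x$ and $0<u\le\eps_0$, we have $t_x\ge t_0$, and given $X=x$ the variable $p_\psi(Y|x)$ lies in each of $[t_x-u,t_x]$ and $[t_x,t_x+u]$ with probability between $c_1u^\gamma$ and $c_2u^\gamma$.

\medskip\noindent{\bf Assumption 4}. For all $\theta$ and $x$, $\|F_\theta(\cdot|x)-F_\psi(\cdot|x)\|_\infty\le L|\theta-\psi|$, and $p_\theta(\cdot|x)$ has at most $m$ modes, in the sense that each upper level set is a union of at most $m$ intervals.

\medskip\noindent{\bf Assumption 5}. (a) $\Theta$ is compact. (b) No other parameter gives the same law as $\psi$, and $p_\theta$ is differentiable in $\theta$ at $\psi$ with nonsingular Fisher information. (c) Each $p_\theta(\cdot|x)$ is positive and continuous on $\Y$ and tends to zero at any end that $\Y$ does not contain, and $\E Y^2<\infty$.

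\medskip
Assumption 3 is a margin condition in the sense of \citet{polonik}, and the regular case is $\gamma=1$. The corresponding display in EC is incomplete. We impose it on each side of $t_x$, as in Assumption A2 of the preprint of \citet{lw}, to whom EC attribute it. Assumption 4 is the Lipschitz form of their bound on $\nabla_\theta F_\theta$, together with their bound on the number of modes.

Assumption 5 is our addition. The proofs in EC rely on (b) and on continuity in $y$ without listing them in the theorems. For example, their concentration inequality fails for the model $N(\theta^3,1)$ at $\psi=0$, where the estimator has order $n^{-1/6}$. On the other hand, we do not need their second derivatives, their linear bound on the score, or their exponential moments.

\subsection{The binned region}

Let $\{A_k\}$ be a nonrandom finite partition of $\X$, with largest diameter $w_n$ and smallest probability $\pi_n>0$. For $x\in A_k$, list the scores $\widehat S_i=\hat p(Y_i|X_i)$ of the $n_k$ sample points with $X_i\in A_k$. The region in equation (2) of EC is
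\begin{equation}\label{eq:bin}
\Cbin(x)=\{y:\hat p(y|x)\ge\widehat S_{[j]}\},\qquad j=\lfloor(n_k+1)\alpha\rfloor-1 .
\end{equation}
It is valid on every bin. Indeed, given the bin labels, the $n_k+1$ scores in the bin of a new observation are exchangeable, and at most $\alpha(n_k+1)$ of them are small enough to be rejected.

\begin{thm}\label{thm:bin}
Suppose that Assumptions 2, 3 and 5 hold and that $s_n=w_n+r_n/\sqrt{\pi_n}\to0$. For every $\lambda>0$ there is a constant $\zeta_\lambda$ such that
$$
\Prob\{\Delta(\Cbin)\ge\zeta_\lambda s_n^{\min(\gamma,1)}\}=O(n^{-\lambda}).
$$
Under Assumption 1, cubes with side of order $\{\log(n)/n\}^{1/(d+2)}$ give $s_n$ of that same order.
\end{thm}

\begin{thm}\label{thm:lower}
(a) Suppose that $p_\psi$ is bounded, and that $\widehat C$ is any region valid on a set of probability $\pi_n>0$. If $\Prob\{\Delta(\widehat C)\ge\rho_n\}=O(n^{-2})$, then for some $c>0$ and all large $n$,
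$$
\rho_n\ge c\min(1,r_n/\sqrt{\pi_n}).
$$
(b) Let $X$ be uniform, and let $Y$ given $X=x$ be exponential with rate $e^{\theta'x}$, $\theta\in[-2,2]^d$. Assumptions 1--5 hold with $\gamma=1$. Fix any sequence of partitions. If $\Prob\{\Delta(\Cbin)\ge\rho_n\}=O(n^{-2})$ whenever $\psi$ is a coordinate vector, then $\rho_n\ge c\{\log(n)/n\}^{1/(d+2)}$ for some $c>0$ and all large $n$.
\end{thm}

{\bf Remarks}:
\begin{enumerate}
\item All proofs are in the Appendix.
\item EC use cubes of side $r_n$ for $d\le2$ and side $\{\log(n)/n\}^{1/d}$ for $d>2$. When $d\ge2$ this gives $\pi_n=O(r_n^2)$, so by (a) no rate tending to zero is possible. When $d=1$ no rate faster than $r_n^{1/2}$ is possible. With these cubes, their Theorem 1 therefore fails in every model with a bounded density.
\item EC also describe their partition by its number of bins, which suggests larger bins. Part (b) excludes their rate under that reading too.
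\end{enumerate}

\subsection{The transformation region}

Let $\widehat H=\bigcup_k[\hat a_k,\hat b_k]$ be a shortest set of mass $1-\alpha$ under $\hat p(\cdot|x)$, written as a finite union of disjoint nondegenerate intervals. By the Neyman--Pearson lemma and continuity, there is a level $\hat t$ with
\begin{equation}\label{eq:hdr}
\{\hat p(\cdot|x)>\hat t\}\subseteq\widehat H\subseteq\{\hat p(\cdot|x)\ge\hat t\}.
\end{equation}
Put $\widehat U_i=\widehat F(Y_i|X_i)$ for $i\le n+1$, and let $i_k=\lfloor(n+1)\widehat F(\hat a_k|x)\rfloor$ and $j_k=\lceil(n+1)\widehat F(\hat b_k|x)\rceil$. The region in equation (7) of EC is
$$
\Ctr(x)=\{y:\widehat U_{[i_k]}<\widehat U_{n+1}<\widehat U_{[j_k]}\text{ for some }k\}.
$$

\begin{thm}\label{thm:trans}
Suppose that Assumptions 2--5 hold. For every $\lambda>0$ there is a constant $\chi_\lambda$ such that
$$
\Prob\{\Delta(\Ctr)\ge\chi_\lambda r_n^{\min(\gamma,1)}\}=O(n^{-\lambda}).
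$$
In particular, the rate is $\sqrt{\log(n)/n}$ when $\gamma=1$.
\end{thm}

\begin{prop}\label{prop:counter}
Let $X$ be uniform on $[0,1]$ and let $\Y=\R$.

(a) Let $p_\theta(y|x)\propto\exp\{\theta y-(y^2-1)^3\}$ for $|\theta|\le1$, with $\psi=0$ and $\alpha=\Prob(|Y|>1)$. Then $\liminf_n\Prob\{\Delta(\Ctr)\ge cn^{-1/6}\}>0$ for some $c>0$.

(b) Let $p_\theta(y|x)=\tau g(\tau y)$, where $g$ is the standard logistic density, $\tau=x+e^{-\theta}$ and $\theta\ge0$. Let $\psi=1$. If $\alpha$ is small enough, then $\Prob\{\Delta(\Ctr)=\infty\}\to1$.
\end{prop}

{\bf Remarks}:
\begin{enumerate}
\item Model (a) is an exponential family with at most three modes, a linear score and all exponential moments. It meets every hypothesis of Theorem 3 of EC, which has no margin condition, and so refutes it. It satisfies our assumptions with $\gamma=1/3$, so our bound is attained there up to a logarithm.
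\item Model (b) satisfies Assumptions 1--5 with $\gamma=1$, except that $\Theta$ is not compact. A distant candidate moves the fit until the candidate looks typical. Stability of the refit for each fixed $y$, which is what Corollary 1 of EC addresses, does not prevent this.
\item By Theorem~\ref{thm:lower}(a) with $\pi_n=1$, no marginally valid region satisfies a bound of the above form with a rate faster than $r_n$.
\end{enumerate}

\subsection{Example: generalized linear models}

Consider normal, exponential, inverse Gaussian or gamma regression, the last with shape greater than one. Let the linear predictor be $z(x)'\beta$, with $z$ Lipschitz and $\E\,z(X)z(X)'$ nonsingular, and let the link be smooth with nonzero derivative. Take $\Theta$ to be a compact set of parameters that are admissible at every $x$. The natural parameters then range over a compact set, on which the densities and distribution functions have bounded parameter derivatives. Each density is unimodal with nonzero slope away from its mode, so it crosses the levels near $t_x$ with slope bounded away from zero and infinity. Thus Assumptions 2--5 hold with $\gamma=m=1$. In the normal linear model the restriction on $\Theta$ can be removed.

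\begin{prop}\label{prop:normal}
For the model $N(z(x)'\beta,\sigma^2)$ with $z$ as above, Theorems~\ref{thm:bin} and~\ref{thm:trans} hold with $\gamma=1$ when the likelihood is maximized over all $\beta$ and all $\sigma>0$.
\end{prop}

\section{Discussion}

A correct parametric model allows the density to be estimated at rate $r_n$, but it does not speed up calibration. The transformation region calibrates on the whole sample and keeps that rate. The binned region calibrates on one bin at a time, and its bins must shrink because $t_x$ varies with $x$. This accounts for the exponent $1/(d+2)$.

We have not shown that parts (b) and (c) of Assumption 5, or the lower bound in Assumption 3, are the weakest possible. We also leave open which noncompact models behave like the one in Proposition~\ref{prop:normal}, and which like the one in Proposition~\ref{prop:counter}(b).

\appendix
\section*{Appendix: Proofs}

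Constants, and the meaning of ``large $n$'', never depend on the sample or the candidate. When $x$ is fixed we write $p=p_\psi(\cdot|x)$, $F=F_\psi(\cdot|x)$ and $t=t_x$. If each entry of a list moves by at most $\eps$, so does each order statistic.

By Assumptions 2 and 5, the densities $p_\theta(\cdot|x)$ are a continuous image of the compact set $\Theta\times\X$ in the supremum norm. Hence they are bounded by some $M$ and uniformly equicontinuous. The following facts also hold uniformly in $(\theta,x)$.
\begin{itemize}
\item[(K1)] The densities are bounded away from zero on each compact subinterval of $\Y$. For each $c>0$, they are less than $c$ outside some compact interval $J(c)\subseteq\Y$.
\item[(K2)] If $\Y$ omits its right end, then $F_\theta(y|x)$ is bounded away from $1$ for each fixed $y\in\Y$, and tends to $1$ as $y$ approaches that end. The same holds at the left end with $0$ in place of $1$.
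\end{itemize}
For (K2), note that $F_\theta(y|x)$ is continuous in $(\theta,x)$ by Scheff\'e's lemma, and apply Dini's theorem.

\subsection*{Two lemmas}

\begin{lem}\label{lem:lik}
Suppose that Assumptions 2 and 5 hold. For each $\lambda>0$ there are a constant $K_\lambda$ and events $E_n$ of probability $1-O(n^{-\lambda})$ with the following property. For each compact $J\subseteq\Y$ and all large $n$, on $E_n$,
$$
|\refit-\psi|\le K_\lambda r_n\qquad\text{for all }x\in\X,\ y\in J.
$$
\end{lem}

\begin{proof}
With densities evaluated at $(Y|X)$, put
$$
h^2(\theta)=1-\E\sqrt{p_\theta/p_\psi}=\tfrac12\E\big(\sqrt{p_\theta/p_\psi}-1\big)^2 .
$$
There is a $\kappa>0$ with $h^2(\theta)\ge\kappa|\theta-\psi|^2$ on $\Theta$. Otherwise $h^2(\theta_l)/|\theta_l-\psi|^2\to0$ along a sequence with $\theta_l\to\theta$ and $(\theta_l-\psi)/|\theta_l-\psi|\to v$. Fatou's lemma then gives $h^2(\theta)=0$ if $\theta\ne\psi$, and $\E(v'\nabla\log p_\psi)^2=0$ if $\theta=\psi$. Both contradict Assumption 5(b). Also, by Cauchy--Schwarz,
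$$
B=\E\,p_\psi^{-1/2}=\E\int\sqrt{p_\psi(y|X)}\,dy\le\Big\{\E(1+Y^2)\int\frac{dy}{1+y^2}\Big\}^{1/2}<\infty .
$$

Let $R(\theta)=\prod_{i\le n}p_\theta(Y_i|X_i)/p_\psi(Y_i|X_i)$, and let $E_n$ be the event that $R<1/n$ throughout $T=\{\theta\in\Theta:|\theta-\psi|\ge K_\lambda r_n\}$. Cover $T$ by $O(n^{2r})$ balls of radius $1/(Ln^2)$ with centers in $T$. On the ball with center $\theta'$ we have $\sqrt{p_\theta}\le\sqrt{p_{\theta'}}+1/n$. By independence,
$$
\E\sup_{\text{ball}}\sqrt{R}\le\{1-h^2(\theta')+B/n\}^n\le e^Bn^{-\kappa K_\lambda^2}.
$$
Markov's inequality and a union bound give $\Prob(E_n^c)=O(n^{2r+1/2-\kappa K_\lambda^2})$, which is $O(n^{-\lambda})$ for $K_\lambda$ large.

The augmented likelihood at the refit is at least its value at $\psi$, so $R(\refit)\ge p_\psi(y|x)/M$. For $y\in J$ and large $n$ this exceeds $1/n$ by (K1). Hence $\refit\notin T$ on $E_n$.
\end{proof}

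\begin{lem}\label{lem:level}
Suppose that Assumption 3 holds. Put $\eta=\eps+\{(1+2/t_0)\eps/c_1\}^{1/\gamma}$, where $\eps>0$ is so small that $3\eta\le\min(\eps_0,t_0/2)$. Fix $x$. Any law $Q$ with a density $q$ such that $\|q-p\|_\infty\le\eps$ satisfies
$$
Q(q<t-\eta)\le\alpha-\eps,\qquad Q(q\le t+\eta)\ge\alpha+\eps .
$$
Moreover, $\nu\{|p-t|\le3\eta\}=O(\eps^{\min(\gamma,1)})$ uniformly in $x$.
\end{lem}

\begin{proof}
A subset of $\{p\ge t_0/2\}$ has length at most $2/t_0$, so its masses under $p$ and $q$ differ by at most $2\eps/t_0$. The set $\{p=t\}$ is null by Assumption 3. With $u=\eta-\eps$, we get
\begin{align*}
Q(q\ge t-\eta)&\ge Q(p\ge t-u)\ge1-\alpha+c_1u^\gamma-2\eps/t_0=1-\alpha+\eps,\\
Q(q>t+\eta)&\le Q(p>t+u)\le1-\alpha-c_1u^\gamma+2\eps/t_0=1-\alpha-\eps .
\end{align*}
The set $\{|p-t|\le3\eta\}$ has mass at most $2c_2(3\eta)^\gamma=O(\eps^\gamma+\eps)$ under $p$, and $p\ge t_0/2$ on it.
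\end{proof}

\subsection*{Proof of Theorem~\ref{thm:bin}}

Let $S_i=p_\psi(Y_i|X_i)$ and $\eps=Ks_n$, where $K\ge\max(L,LK_\lambda,2\sqrt{\lambda+1})$. Since $s_n\to0$, we have $n\pi_n/\log n\to\infty$, and there are at most $n$ bins for large $n$. Apply Chernoff's bound, and then DKW given the bin labels. Except with probability at most $ne^{-n\pi_n/8}+2n^{1-K^2/4}=O(n^{-\lambda})$, every bin has $n_k\ge n\pi_n/2$, and the empirical distribution function of its $S_i$ is within $\eps/2$ of the true one. We work on the intersection of this event with $E_n$.

Fix $x\in A_k$. Lemma~\ref{lem:level} applies to $q=p_\psi(\cdot|x')$ for each $x'\in A_k$. Averaging over $x'$ shows that at most a fraction $\alpha-\eps/2$ of the $S_i$ in the bin are below $t-\eta$, and at least a fraction $\alpha+\eps/2$ are at most $t+\eta$. The index in \eqref{eq:bin} satisfies $|j-\alpha n_k|\le2<n_k\eps/2$ for large $n$. Therefore $|S_{[j]}-t|\le\eta$.

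In particular, at least $n_k-j+1$ responses in the bin lie in $J(t_0/2)$. By (K1), their scores $\widehat S_i$ are at least a constant $c\in(0,t_0]$, whatever the refit. So $\widehat S_{[j]}\ge c$, and every accepted $y$ lies in $J=J(c)$. This interval also contains $C(x)$.

For $y\in J$, Lemma~\ref{lem:lik} and Assumption 2 give
\begin{equation}\label{eq:gap}
\big|\{\hat p(y|x)-\widehat S_{[j]}\}-\{p(y)-S_{[j]}\}\big|\le2LK_\lambda r_n .
\end{equation}
The right side is at most $2\eps\le2\eta$. Hence $\Cbin(x)\triangle C(x)\subseteq\{|p-t|\le3\eta\}$, and Lemma~\ref{lem:level} bounds the length of this set. \qed

\subsection*{Proof of Theorem~\ref{thm:trans}}

Let $U_i=F_\psi(Y_i|X_i)$ for $i\le n+1$, and let $\eps=Kr_n$, where $K\ge\max(LK_\lambda,\sqrt{2\lambda})$. The first $n$ of the $U_i$ are iid uniform. By DKW, their empirical distribution function is within $\eps/2$ of the identity with probability $1-O(n^{-\lambda})$. We work on the intersection of this event with $E_n$. Appending $U_{n+1}$ changes that function by at most $1/(n+1)$. So for large $n$ and every candidate,
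\begin{equation}\label{eq:order}
|U_{[j]}-j/(n+1)|\le\eps,\qquad 0\le j\le n+1 .
\end{equation}

\emph{Step 1: accepted candidates lie in a fixed compact interval.}
By (K2), some compact interval in $\Y$ has mass greater than $1-\alpha$ under every $p_\theta(\cdot|x)$. Let $c>0$ bound the densities from below on it. Then \eqref{eq:hdr} forces $\hat t\ge c$, so $\widehat H\subseteq J(c)$ whatever the refit.

Suppose that $\Y$ omits its right end. By (K2), $\widehat F(\hat b_k|x)\le1-2\delta$ for a constant $\delta>0$, so \eqref{eq:order} gives $U_{[j_k]}\le1-\delta$ for large $n$. By (K2) again, there are constants $y_1\in\Y$ and $\delta'>0$ such that
$$
U_i\le1-\delta\ \Longrightarrow\ Y_i\le y_1\ \Longrightarrow\ \widehat U_i\le1-\delta' .
$$
Thus $\widehat U_{[j_k]}\le1-\delta'$. An accepted $y$ therefore has $\widehat F(y|x)\le1-\delta'$, and so $y\le y_2$ for a constant $y_2\in\Y$. The left end is symmetric, and an end that belongs to $\Y$ needs no argument. Hence one compact interval $J\subseteq\Y$ contains every $\Ctr(x)$. Enlarge it to contain $J(t_0)$, and thereby every $C(x)$.

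\emph{Step 2: remove the ranks.}
Fix $x$ and $y\in J$. By Lemma~\ref{lem:lik}, $\hat p$ and $\widehat F$ are uniformly within $\eps$ of $p_\psi$ and $F_\psi$. Consecutive entries of the list
$$
\widehat U_{[i_k]},\quad U_{[i_k]},\quad i_k/(n+1),\quad\widehat F(\hat a_k|x),\quad F(\hat a_k)
$$
therefore differ by at most $\eps$, and likewise for $j_k$ and $\hat b_k$. Also $|\widehat U_{n+1}-F(y)|\le\eps$. It follows that
\begin{equation}\label{eq:rule}
\begin{aligned}
&y\text{ is accepted if }F(y)\in\big(F(\hat a_k)+5\eps,\,F(\hat b_k)-5\eps\big)\text{ for some }k,\\
&y\text{ is rejected if }F(y)\notin\big[F(\hat a_k)-5\eps,\,F(\hat b_k)+5\eps\big]\text{ for every }k.
\end{aligned}
\end{equation}

\emph{Step 3: compare level sets.}
Since $\widehat H$ has fitted mass $1-\alpha$, Lemma~\ref{lem:level} with $q=\hat p(\cdot|x)$ and \eqref{eq:hdr} give $|\hat t-t|\le\eta$. As $\eps<\eta$, both $\widehat H$ and $C(x)$ lie between
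$$
C^-=\{p\ge t+2\eta\}\qquad\text{and}\qquad C^+=\{p\ge t-2\eta\}.
$$
These two sets do not depend on $y$, and each consists of at most $m$ compact intervals. Let $N$ be the set of $y\in\Y$ with $|F(y)-F(v)|\le5\eps$ for one of their at most $4m$ endpoints $v$.

Each component of $C^-$ lies in some $[\hat a_k,\hat b_k]$, so \eqref{eq:rule} accepts every $y\in C^-\setminus N$. Each $[\hat a_k,\hat b_k]$ lies in a component of $C^+$, so \eqref{eq:rule} rejects every $y\in J\setminus(C^+\cup N)$. Together with Step 1, this gives
$$
\Ctr(x)\triangle C(x)\subseteq(C^+\setminus C^-)\cup N .
$$
The first set has length $O(\eps^{\min(\gamma,1)})$ by Lemma~\ref{lem:level}. At each endpoint $p(v)\ge t_0/2$, so equicontinuity gives a constant $\delta_0>0$ with
$$
|F(y)-F(v)|\ge(t_0/4)\min(|y-v|,\delta_0),\qquad y\in\Y .
$$
Hence $\nu(N)\le160m\eps/t_0$ for large $n$. Both bounds are uniform in $x$. \qed

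\subsection*{Proof of Theorem~\ref{thm:lower}}

(a) Let $\widehat C$ be valid on $A$, where $\Prob(X\in A)=\pi_n$, and let $p_\psi\le M$. Put $\delta=\min(1,r_n/\sqrt{\pi_n})$ and
$$
f(x,y)=\mathbf 1\{x\in A\}\big[\mathbf 1\{y\notin C(x)\}-\alpha\big],\qquad dQ=(1+\delta f)\,dP .
$$
We have $\E(f|X)=0$, $|f|\le1$ and $\E f^2\le\pi_n$. So $Q$ is a law with the same $X$ marginal as $P$ and with conditional densities at most $2M$. Under $Q$, the coverage of $C$ given $X\in A$ is $1-\alpha-\alpha(1-\alpha)\delta$.

Let $D$ be an event containing $\{\Delta(\widehat C)\ge\rho_n\}$ with $P^n(D)=O(n^{-2})$. By Cauchy--Schwarz,
$$
Q^n(D)^2\le(1+\delta^2\pi_n)^nP^n(D)\le nP^n(D)=O(1/n).
$$
Off $D$, the coverages of $\widehat C$ and $C$ differ by at most $2M\rho_n$. Validity under $Q$ therefore gives
$$
\alpha(1-\alpha)\delta\le2M\rho_n+O(n^{-1/2}).
$$
Since $\delta\ge r_n$, the last term is $o(\delta)$, which proves (a).

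(b) Given $X=x$, the variable $p_\psi(Y|x)$ is uniform on $(0,e^{\psi'x})$. Thus $t_x=\alpha e^{\psi'x}$ and $\gamma=1$. The Fisher information is $\E XX'$, and the other assumptions are immediate.

It suffices to argue along a subsequence on which $\rho_n\to0$. There (a) gives $r_n\le r_n/\sqrt{\pi_n}=O(\rho_n)$. Let $\psi$ be the $l$th coordinate vector, and take a sample in $E_n$ with $\Delta(\Cbin)<\rho_n$. Inequality \eqref{eq:gap} holds on $E_n$ for any partition and any fixed compact $J$, and we take $J=J(t_0/2)$. It shows that $y\in J$ belongs to $\Cbin(x)\triangle C(x)$ whenever $p(y)$ lies strictly between $t_x$ and $S_{[j]}$ and is more than $2LK_\lambda r_n$ from the latter.

The density $p$ passes through all levels within a constant $\eps_1\le t_0/2$ of $t_x$, and $|p'|\le e^2$. Therefore
$$
e^2\rho_n\ge\min\{\eps_1,\ |S_{[j]}-t_x|-2LK_\lambda r_n\},
$$
and $|S_{[j]}-t_x|=O(\rho_n)$ uniformly in $x$. But $S_{[j]}$ is constant on each bin, while $t_x=\alpha e^{x_l}$. So every bin has width $O(\rho_n)$ in coordinate $l$. This holds for each $l$, whence $\pi_n=O(\rho_n^d)$. Combining this with $r_n^2=O(\pi_n\rho_n^2)$ gives $\log(n)/n=O(\rho_n^{d+2})$. \qed

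\subsection*{Proof of Proposition~\ref{prop:counter}}

(a) Here $C(x)=[-1,1]$. Consider the upper level set $D_\theta=\{v:\theta v-(v^2-1)^3\ge\theta/2\}$ of $p_\theta$. Near $v=\pm1$ we have $(v^2-1)^3\sim8(|v|-1)^3$. So as $\theta\downarrow0$, $D_\theta$ is an interval with endpoints
$$
-1+\{1+o(1)\}(3\theta/16)^{1/3}\qquad\text{and}\qquad1+\{1+o(1)\}(\theta/16)^{1/3}.
$$
Compared with $[-1,1]$, it loses more on the left than it gains on the right, by an amount of order $\theta^{1/3}$. Since $p_0$ is even and $p_\theta=p_0+O(\theta)$, its mass under $p_\theta$ is below $1-\alpha$ for small $\theta>0$. By \eqref{eq:hdr}, $D_\theta\subseteq\widehat H$ when the refit equals such a $\theta$.

By the central limit theorem, with probability bounded away from zero the sample mean exceeds $n^{-1/2}$ and the event used in the proof of Theorem~\ref{thm:trans} occurs. The likelihood equation matches the model mean to the augmented sample mean, so $c'n^{-1/2}\le\refit\le K_\lambda r_n$ for all $y\in[1,2]$. Thus $\widehat H\supseteq[0,1+2cn^{-1/6}]$ for all these candidates, for some $c>0$. Since $r_n=o(n^{-1/6})$, rule \eqref{eq:rule} with $J=[1,2]$ accepts every $y\in(1,1+cn^{-1/6}]$.

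(b) Fix the sample, take $x=0$ and $y>0$, and put $v=ye^{-\theta}\in(0,y]$. Up to a term free of $v$, the augmented log likelihood is
$$
\log\{vg(v)\}+\ell(v/y),\qquad\ell(u)=\sum_{i\le n}\log\big[(X_i+u)\,g\{(X_i+u)Y_i\}\big].
$$
Almost surely $\ell$ is continuous on $[0,1]$. The first term is strictly concave and tends to $-\infty$ at $0$ and at $\infty$; call its maximizer $v_0$. As $y\to\infty$, the maximizers of the sum stay in a compact subset of $(0,\infty)$. On that set $\ell(v/y)\to\ell(0)$ uniformly, so they converge to $v_0$.

With $G$ the logistic distribution function, it follows that $\widehat U_{n+1}\to G(v_0)$ and $\widehat U_i\to G(X_iY_i)$ for $i\le n$. By symmetry, $\widehat H$ is the interval between the fitted $\alpha/2$ and $1-\alpha/2$ quantiles. Take $\alpha<2\Prob(XY>v_0)$. With probability tending to one, more than $(n+1)\alpha/2+1$ of the products $X_iY_i$ lie strictly on each side of $v_0$. Then $\Ctr(0)$ contains every sufficiently large $y$. \qed

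\subsection*{Proof of Proposition~\ref{prop:normal}}

Let $\Theta$ be a small closed ball about the true $(\beta,\sigma)$. We show that the unrestricted refit lies in $\Theta$ whenever $y$ is in $C(x)$ or is accepted by the unrestricted region. For such $y$ it then equals the refit over $\Theta$. So the symmetric difference for the unrestricted region is contained in that for the restricted one, and the theorems apply.

Let $(\hat\beta,\hat\sigma)$ be the fit to the original sample, and let $V=\sum_{i\le n}z(X_i)z(X_i)'$. Write $e_i$ and $\hat e_i$, $i\le n+1$, for the residuals before and after refitting. By Hoeffding's inequality and the normal and chi-squared tail bounds, with probability $1-O(n^{-\lambda})$ we have $\|V^{-1}\|=O(1/n)$, $\max_{i\le n}|e_i|\le\log n$, and $(\hat\beta,\hat\sigma)$ within $o(1)$ of the truth. For the binned region we may also assume $j\ge1$ in every bin, by Chernoff's bound. The normal equations give
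$$
\hat\beta^{(x,y)}-\hat\beta=V^{-1}z(x)\hat e_{n+1},\qquad\text{so}\qquad\max_{i\le n+1}|\hat e_i-e_i|=O(|\hat e_{n+1}|/n).
$$

For large $n$, acceptance by either region implies $|\hat e_{n+1}|\le\max_{i\le n}|\hat e_i|$. Indeed, the binned region requires a sample residual at least as large in absolute value, and the transformation region requires one on each side. If instead $y\in C(x)$, then $|e_{n+1}|\le\log n$. In both cases $|\hat e_{n+1}|\le\log n+O(|\hat e_{n+1}|/n)$, so $|\hat e_{n+1}|\le2\log n$. Refitting therefore changes $(\hat\beta,\hat\sigma)$ by $o(1)$, uniformly over these candidates, and the refit lies in $\Theta$. \qed

\end{document}
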